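# Context Tree Growing: The Exact Price of Catching Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of competing with a context tree that grows over time, where the moment of each split is chosen in hindsight. A tree with $m$ splits has of order $n^m$ growth schedules on a sequence of length $n$. We prove that the minimax regret against all of them is only $m\ln(\tfrac12\ln n)-\sum_c\ln h(c)+o(1)$, where the $h(c)$ are the hook lengths of the tree. Existing methods are exponentially far from this value. Every mixture of Markov sources of bounded order has regret at least $\tfrac m2\ln n-O(1)$, and even for one split Context Tree Switching has regret at least $(\tfrac12-o(1))\ln n$, whatever its switching rates. We give a polynomial time code that is within an additive constant of the minimax value for every tree. A second code, with the time and space complexity of Context Tree Weighting, is within a factor $3+o(1)$. Both guarantees hold for every individual sequence.

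## 1 Introduction

Context Tree Weighting (CTW) (Willems et al., 1995) codes every sequence almost as well as the best fixed context tree. A fixed tree is a weak target, however. A small tree predicts better while data are scarce, and a larger one catches up later. This observation led Veness et al. (2012) to Context Tree Switching (CTS), which generally outperformed CTW in their experiments.

The advantage that motivated CTS does not appear in its analysis, which compares it only with fixed trees. Standard tracking bounds cannot fill this gap. They charge about $\ln n$ for each switch, whereas postponing a split saves at most $\tfrac12\ln n+1$. It might therefore seem that the savings from growing a tree node by node cannot be guaranteed at all.

This paper shows that nearly all of them can be, on every sequence. The price is $\ln\ln n$ per split, and we identify it up to a vanishing term (Theorem 3). Neither a change of prior nor a change of switching rate achieves it (Theorem 1). What works is to trigger each split by the value of a likelihood ratio, which leads to two new codes (Theorems 2 and 4).

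## 2 Background

The alphabet is $\{0,1\}$, and $x=x_{1:n}$ is the data sequence. The empty string is $\epsilon$, and $l(c)$ is the length of a string $c$. Code lengths are measured in nats.

### 2.1 Coding and Regret

A source $Q$ is specified by its conditional probabilities $Q(x_t\mid x_{<t})$. Arithmetic coding turns it into a code of length $-\ln Q(x)+O(1)$. The *regret* of $Q$ against a class $\mathcal M$ is $\ln\max_{\rho\in\mathcal M}\rho(x)-\ln Q(x)$. By Shtarkov (1987), the smallest possible worst-case regret equals $\ln\sum_x\max_{\rho\in\mathcal M}\rho(x)$.

### 2.2 Context Tree Weighting

Fix a depth $D$, and treat the $D$ symbols preceding $x_1$ as known. A *context* is a string $c$ with $l(c)\le D$, and its children are $0c$ and $1c$. The symbol $x_t$ occurs in context $c$ if $c$ is a suffix of $\cdots x_{t-2}x_{t-1}$.

Let $n_c(t)$ count the symbols of $x_{1:t}$ that occur in context $c$, and let $f_c(t)$ be the fraction of ones among them. Let $\xi_c(t)$ be their probability under the KT estimator (Krichevsky and Trofimov, 1981), the $\mathrm{Beta}(\tfrac12,\tfrac12)$ mixture of Bernoulli sources. If $H$ is the binary entropy and $n_c\ge1$, then

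$$0\le-\ln\xi_c-n_cH(f_c)-\tfrac12\ln n_c\le\ln2. \tag{1}$$

The upper bound is from Willems et al. (1995), and the lower bound follows from Stirling's formula.

Let $\mathcal C_D$ be the set of context trees of depth at most $D$, each identified with its set of leaves $S$. We write $T$ for the set of internal nodes, $m=|T|=|S|-1$ for the number of splits, and $d(S)$ for the depth. The number of nodes of depth less than $D$ is $\Gamma_D(S)\le2m+1$. With $\xi_S(x):=\prod_{s\in S}\xi_s(n)$, CTW is the mixture $\sum_{S\in\mathcal C_D}2^{-\Gamma_D(S)}\xi_S$. It takes $O(D)$ time per symbol.

### 2.3 Switching

**Switching at times.** Two models can be combined by averaging over sequences $i_{1:n}\in\{0,1\}^n$, where model $i_t$ predicts $x_t$. The index $i_1$ is uniform, and the events $i_t\ne i_{t-1}$ are independent with probabilities $\alpha_t$. Variants are due to Volf and Willems (1998), Herbster and Warmuth (1998) and van Erven et al. (2012), who named the catch-up phenomenon. Koolen and de Rooij (2013) survey them.

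CTS applies this construction at every node with $\alpha_t=1/t$. Model 0 is the node's KT estimator and model 1 is the prediction of its children. Later individual-sequence bounds for changing models (György et al., 2012; Veness et al., 2013; Mattern, 2023) also charge at least of order $\ln n$ per change. For i.i.d. data and two nested exponential families, van der Pas and Grünwald (2018) switch only at powers of two and obtain an estimation risk within a factor $\ln\ln n$ of optimal.

**Switching at levels.** In online trading, one can sell an asset when its price first reaches a random threshold. El-Yaniv et al. (2001) showed that this earns the maximum price up to a factor logarithmic in the price range. Dawid et al. (2011) characterized the achievable guarantees. Koolen and de Rooij (2010) and Koolen and Vovk (2012) studied trading in both directions between two assets or experts.

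We borrow the threshold idea from this work. For a single split, it gives an upper bound of order $\ln\ln n$ once inequality (3) below is noticed. To our knowledge, the results for trees, the exact minimax value and the lower bounds are new.

## 3 Context Tree Growing

As in CTS, every node's KT estimator is trained on all the symbols in its context, whether or not the node is in use.

**Definition 1.** A *schedule* for $S$ is a vector $\tau\in\{0,\dots,n\}^T$ in which no node has a smaller entry than its parent. The source $\rho_\tau$ predicts $x_t$ with the KT estimators at the leaves of the tree whose internal nodes are $\{c:\tau_c<t\}$.

We write $r_S(Q,x):=\ln\max_\tau\rho_\tau(x)-\ln Q(x)$ and $R_n(S):=\min_Q\max_xr_S(Q,x)$. The schedule is chosen after seeing $x$. A bound on $r_S$ is therefore a bound against every rule for growing a tree inside $S$, including rules that know the source or the future.

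The central quantity is the *lead* of a node over its children,

$$\Lambda_c(t):=\ln\frac{\xi_c(t)}{\xi_{0c}(t)\,\xi_{1c}(t)}.$$

It is zero until both children have been visited. After that, (1) gives

$$\Lambda_c=\tfrac12\ln\frac{n_{0c}n_{1c}}{n_c}-G_c+\zeta,\qquad-\ln2\le\zeta\le2\ln2, \tag{2}$$

where $G_c:=\sum_{c'\in\{0c,1c\}}n_{c'}\,\mathrm{KL}(f_{c'}\|f_c)\ge0$ is the empirical information gain of the split. In particular, for $1\le t\le n$,

$$\Lambda_c(t)\le\tfrac12\ln(4t)\le L:=\tfrac12\ln n+1. \tag{3}$$

**Lemma 1.** For every schedule $\tau$,

$$\ln\rho_\tau(x)=\ln\xi_\epsilon(n)+\sum_{c\in T}\bigl[\Lambda_c(\tau_c)-\Lambda_c(n)\bigr]=\ln\xi_S(x)+\sum_{c\in T}\Lambda_c(\tau_c).$$

*Proof.* If $x_t$ occurs in context $c$, then $\Lambda_c(t-1)-\Lambda_c(t)$ is the log ratio of the child's prediction to that of $c$. Otherwise it is zero. The sum of these terms over $\{c:\tau_c<t\}$ telescopes from the root to the current leaf. Summing over $t$ gives the first equality. Subtracting the case $\tau=0$, for which $\rho_\tau=\xi_S$, gives the second. ∎

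The most that can be saved by growing $S$ is thus

$$W_S(x):=\max_\tau\sum_{c\in T}\Lambda_c(\tau_c)\in[0,mL],$$

and $r_S(Q,x)=W_S(x)+\ln(\xi_S(x)/Q(x))$.

### 3.1 Limits of Weighting and Switching

Since $W_S\le mL$, the regret of CTW is at most $\tfrac m2\ln n+O(1)$. This corresponds to forfeiting the entire saving. Our first result shows that the two obvious remedies do no better.

**Theorem 1.**

(a) Fix $S\in\mathcal C_D$. Suppose $Q(x)$ depends only on the symbol counts in the contexts of length $D$, as every mixture of $D$-Markov sources does. Then $\max_xr_S(Q,x)\ge\tfrac m2\ln n-O(1)$, where the constant depends only on $S$ and $D$.

(b) Let $D=1$ and $S=\{0,1\}$. Then $\max_xr_S(\mathrm{CTS},x)\ge(\tfrac12-o(1))\ln n$, uniformly over all switching rates $\alpha_2,\dots,\alpha_n\in[0,1]$.

*Proof.* See Appendix A. ∎

Part (b) covers both rates considered by Veness et al. (2012), as well as rates tuned to the horizon.

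### 3.2 Level Weighting

By Lemma 1, a split time matters only through the lead at that time. This suggests describing the lead directly.

**Definition 2.** For $\ell\in\mathbb R^T$, the *level rule* $\ell$ splits $c$ at the first time $\sigma_c\le n$ at which $\Lambda_c(\sigma_c)\ge\ell_c$, searching from the split time of its parent (from time 0 for the root). If there is no such time, $\sigma_c:=\infty$. The rule is *complete* on $x$ if every $\sigma_c$ is finite.

Each $\sigma_c$ is a stopping time, so the rule defines a source $P_\ell$. We write $\Sigma\ell:=\sum_c\ell_c$.

**Lemma 2.** The rule $\ell$ is complete on $x$ if and only if some schedule satisfies $\Lambda_c(\tau_c)\ge\ell_c$ for all $c\in T$. In that case $P_\ell(x)=\xi_S(x)\,e^{\Sigma\ell+\omega_\ell}$, where $\omega_\ell:=\sum_c(\Lambda_c(\sigma_c)-\ell_c)\ge0$.

*Proof.* Suppose $\tau$ is such a schedule. If the parent $a$ of $c$ satisfies $\sigma_a\le\tau_a$, then $\sigma_a\le\tau_c$, and hence $\sigma_c\le\tau_c$. By induction from the root, the rule is complete. Conversely, if the rule is complete then $\sigma$ is such a schedule. The formula is Lemma 1. ∎

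*Level Weighting* (LW) is the following mixture of the sources $P_\ell$. The tree $S$ has prior probability $2^{-\Gamma_D(S)}$. Given $S$, the levels are independent, each with density $L^{-1}e^{(y-L)/L}$ on $y\le L$.

**Theorem 2.** For all $n$, $D$, $x\in\{0,1\}^n$ and $S\in\mathcal C_D$,

$$r_S(\mathrm{LW},x)\le m\ln\bigl(\tfrac12\ln n+2\bigr)+m+\Gamma_D(S)\ln2.$$

*Proof.* Let $\tau$ attain $W_S(x)$, and keep only the levels with $\ell_c\le\Lambda_c(\tau_c)$ for all $c$. By Lemma 2 and (3),

$$\frac{\mathrm{LW}(x)}{2^{-\Gamma_D(S)}\xi_S(x)}\ge\prod_{c\in T}\int_{-\infty}^{\Lambda_c(\tau_c)}\frac{e^{(y-L)/L}}{L}\,e^y\,dy=\frac{e^{(1+1/L)W_S(x)}}{(e(L+1))^m}.$$

The claim follows because $W_S(x)\ge0$. ∎

**Computational Properties.** We have $\mathrm{LW}(x_{1:t})=\xi_\epsilon(t)F_\epsilon(0)$, where $F_c(i)$ is the expected contribution of the subtree at $c$ to the first formula of Lemma 1, in exponentiated form, given that $c$ becomes a leaf at time $i$. Conditioning on the split time of $c$ gives

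$$F_c(i)=1+\tfrac12\sum_{j=i}^t\pi_c(j\mid i)\Bigl(e^{\Lambda_c(j)-\Lambda_c(t)}F_{0c}(j)F_{1c}(j)-1\Bigr).$$

Here $\pi_c(j\mid i)$ is the prior probability that $\max_{i\le k<j}\Lambda_c(k)<\ell_c\le\Lambda_c(j)$. Also $F_c\equiv1$ if $l(c)=D$ or $c$ is unvisited. At most $tD$ nodes remain, so LW can be computed in time polynomial in $n$ and $D$.

**Redundancy.** Combining Theorem 2 with (1) refines the classical bound for CTW.

**Corollary 1.** For every $x$, every tree source $(S,\Theta_S)$ with $S\in\mathcal C_D$, and every schedule $\tau$,

$$\ln\frac{\Pr(x\mid S,\Theta_S)}{\mathrm{LW}(x)}\le\tfrac12\sum_{s\in S}\ln\max\{n_s(n),1\}-\sum_{c\in T}\Lambda_c(\tau_c)+m\ln(L+1)+4|S|.$$

The first sum is the usual parameter redundancy. By (2), the second sum refunds the part incurred before each split became visible in the data.

For example, fix $S$ and $0<u<1$, and let every parameter lie within $n^{-u/2}$ of $\tfrac12$. The first $\lfloor n^u\rfloor$ symbols have bounded divergence from fair coin flips, so at that time every lead is $\tfrac u2\ln n-O(1)$ in probability. The leading term of the bound then drops from $\tfrac{1+m}2\ln n$ to $\tfrac{1+(1-u)m}2\ln n$.

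### 3.3 The Minimax Regret

The *hook length* $h(c)$ of $c\in T$ is the number of internal nodes in the subtree rooted at $c$, including $c$ itself. The following is our main result.

**Theorem 3.** For every fixed tree $S$, as $n\to\infty$,

$$R_n(S)=m\ln\bigl(\tfrac12\ln n\bigr)-\sum_{c\in T}\ln h(c)+o(1).$$

*Proof.* See Appendix B. ∎

The number of schedules is asymptotic to $n^m/\prod_ch(c)$. Theorem 3 says that they are exactly as hard to compete with as a set of perfectly distinguishable schedules on $\tfrac12\ln n$ time steps. It also shows that Level Weighting is within an additive constant of optimal for each tree, without being told which tree is the target.

## 4 Context Tree Clipping

Level Weighting needs to know $n$ and is much slower than CTW. We now describe *Context Tree Clipping* (CTC), which has neither drawback.

### 4.1 Algorithm

Besides its KT counts, each node $c$ with $l(c)<D$ stores the odds $\beta_c$ in favour of splitting and a counter $v_c$. A node is created on its first visit, with $\beta_c=1$ and $v_c=0$. Let $B(v):=(v+4)\ln^2(v+4)$.

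Suppose $x_t$ occurs in the contexts $c_0=\epsilon,c_1,\dots,c_D$, whose KT predictions are $p_0,\dots,p_D$.

> **Algorithm 1** (processing $x_t$)
>
> 1. Set $q_D\leftarrow p_D$. For $j=D-1,\dots,0$, set $q_j\leftarrow(p_j+\beta_{c_j}q_{j+1})/(1+\beta_{c_j})$.
> 2. Code $x_t$ using $q_0$.
> 3. For each $j<D$, with $c=c_j$:
>    - $\beta'\leftarrow\beta_c\,q_{j+1}(x_t)/p_j(x_t)$
>    - $\beta_c\leftarrow$ the point of $[1/B(v_c),B(v_c)]$ nearest to $\beta'$
>    - $v_c\leftarrow v_c+1-\min\{\beta_c/\beta',\,\beta'/\beta_c\}$
> 4. Update the KT counts of $c_0,\dots,c_D$.

Without the clipping, this is CTW in the ratio form of Willems and Tjalkens (1997). The time and space complexity are therefore those of CTW. Bounding the ratio is common in implementations, and projecting weights in order to track a changing target is due to Herbster and Warmuth (2001). The point here is how the interval is set. It widens with the amount of clipping done so far, and never refers to time.

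### 4.2 Theoretical Properties

**Theorem 4.** There is an absolute constant $C$ such that the following hold for all $n$, $D$, $x\in\{0,1\}^n$ and $S\in\mathcal C_D$.

(a) $-\ln\mathrm{CTC}(x)\le-\ln\xi_S(x)+2\Gamma_D(S)$.

(b) If $m\ge1$ and $z:=(d(S)+2)L$, then $r_S(\mathrm{CTC},x)\le m\,(3\ln z+6\ln\ln z+C)$.

*Proof.* See Appendix C. ∎

By (a), CTC retains the guarantee of CTW up to $O(|S|)$, without the extra $(d(S)+1)\ln n$ in the bound for CTS. By (b), its regret is at most $(3+o(1))R_n(S)$ for each fixed tree. It is $O(|S|\ln\ln n)$ for trees of any size whose depth is polylogarithmic in $n$.

The difficulty in (b) is that a node's counter can be of order $n$ when the competitor splits it, which makes that split expensive to follow. The proof shows that a large counter is evidence of a large gain that the algorithm has already collected.

## 5 Conclusion

This paper has shown that the savings from growing a context tree can be collected on every sequence, at a price of $\ln\ln n$ per split. The exact price is given by a hook length formula. It is out of reach of mixtures of Markov sources and of CTS with rates fixed in advance, but a small change to CTW attains it up to a constant factor.

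Several questions remain. We do not know whether the factor 3 can be removed in $O(D)$ time per symbol. Our upper bounds are uniform in the tree, but Theorem 3 treats a fixed tree, and the exact value for trees that grow with $n$ is open. Finally, we have not evaluated CTC experimentally, and at practical file sizes its constants will matter.

## Appendix A. Proof of Theorem 1

**Part (a).** Let $E$ be the set of sequences in which each of the $2^{D+1}$ counts is at least $\kappa n$. The source $\xi_S$ is a mixture that gives positive weight to tree sources with all parameters in $[\tfrac13,\tfrac23]$. Hence there are constants $\kappa,\kappa'>0$ with $\xi_S(E)\ge\kappa'$ for large $n$. Since $Q(E)\le1$, some $x\in E$ has $Q(x)\le\xi_S(x)/\kappa'$.

View $x$ as a walk in the de Bruijn graph on $\{0,1\}^D$, and let $k=\lceil\kappa n\rceil-1$. Deleting $k$ copies of every edge leaves every edge present and preserves the degree imbalances. The remaining edges therefore form an Euler trail from the same initial vertex.

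Let $x'$ consist of $k$ Euler circuits of the de Bruijn graph, followed by this trail. It has the same counts as $x$, and so the same values of $Q$ and $\xi_S$. After the circuits, every context has $f_c=\tfrac12$ and $n_c\ge2k$. Splitting all nodes at that time and using (2) gives $W_S(x')\ge m(\tfrac12\ln k-\ln2)$. Thus $r_S(Q,x')\ge\tfrac m2\ln n-O(1)$.

**Part (b).** By symmetry, assume $x_0=1$. Write $\Lambda=\Lambda_\epsilon$ and $\Delta_t=\Lambda(t)-\Lambda(t-1)$. Taking the expectation over the switching prior,

$$\frac{\mathrm{CTS}(x)}{\xi_S(x)}=\mathbb E\exp\Bigl(\sum_{t:\,i_t=0}\Delta_t\Bigr). \tag{4}$$

*Case 1: $\sum_t\alpha_t>3\ln n$.* Take $x=0101\cdots$. The root gives each symbol probability at most $\tfrac12$. The children give it probability at least $\tfrac12$, and at least $\tfrac34$ for $t\ge3$. If there are $J$ switches at times $t\ge4$, then $i_t=0$ at no fewer than $J/2$ times $t\ge3$. So (4) is at most

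$$\mathbb E\,(2/3)^{J/2}\le\exp\Bigl(-\bigl(1-\sqrt{2/3}\bigr)\sum_{t\ge4}\alpha_t\Bigr)=O(n^{-1/2}).$$

Since $W_S\ge0$, the claim follows.

*Case 2: $\sum_t\alpha_t\le3\ln n$.* By averaging, some interval $I\subset[n/2,n]$ of length $3\sqrt{n\ln n}$ has $\sum_{t\in I}\alpha_t=O(n^{-1/2}\ln^{3/2}n)$. We construct a sequence whose lead is nearly constant, except for one spike inside $I$.

The sequence is made of the blocks $01$, $0011$ and $000111$. At a block boundary $t$, each of the contexts $0$ and $1$ has been visited $t/2$ times. In both, repetitions of the previous symbol outnumber changes by the same integer $y$. The three blocks alter $y$ by $-1$, $0$ and $+1$. For $|y|\le t/4$, Stirling's formula gives a constant $c_0$ with

$$\Lambda(t)=\tfrac12\ln t+c_0-2y^2/t+O(1/t+y^4/t^3).$$

Put $y^*(t)=\tfrac12\sqrt{t\ln t}$. Its slope tends to zero, so a greedy choice of blocks can keep $y$ within $O(1)$ of $y^*$, or of $-y^*$. We proceed in three phases.

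1. Follow $y^*$ until the first boundary $t_1\in I$.
2. Append blocks $01$ until $y\le-y^*$, at time $t_2$. Since $t_2-t_1\le2\sqrt{n\ln n}+O(1)$, we have $t_2\in I$.
3. Follow $-y^*$ until time $n$.

In the first and third phases, $\Lambda(t)=c_0+O(\sqrt{\ln t/t})$, also inside blocks. So for each $\eta>0$ there is a constant $t_0$ such that $|\Lambda-c_0|\le\eta$ on $[t_0,t_1]\cup[t_2,n]$. In the second phase $y$ passes through zero, so $W_S(x)\ge\tfrac12\ln n-O(1)$.

During the second phase, the children give each symbol probability $\tfrac12-y/(t+2)$, with $y$ and $t$ taken at the preceding boundary. The root gives it $\tfrac12+O(1/n)$. Up to errors of $O(1/n)$ per step, $\Lambda$ therefore rises and then falls. The positive increments in this phase sum to at most $\tfrac12\ln n+O(1)$.

We now bound the exponent in (4). The second phase contributes at most $2\eta$ if $i_t$ is constant on it. Otherwise it contributes at most $\tfrac12\ln n+O(1)$, and this has probability $O(n^{-1/2}\ln^{3/2}n)$. Let $J$ count the remaining switches, which are independent of that event. The times after $t_0$ in the other phases with $i_t=0$ form at most $J+2$ intervals, each contributing at most $2\eta$. Hence (4) is at most

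$$O_\eta(\ln^{3/2}n)\;\mathbb E\,e^{2\eta J}\le O_\eta(\ln^{3/2}n)\;n^{3(e^{2\eta}-1)}.$$

Since $\eta$ is arbitrary, $r_S(\mathrm{CTS},x)\ge(\tfrac12-o(1))\ln n$. ∎

## Appendix B. Proof of Theorem 3

The case $m=0$ is trivial, so let $m\ge1$. Put $K=\tfrac12\ln n$ and $\lambda=\ln\ln n$. Let $U$ be the set of $u\in(0,1)^T$ that increase strictly from parent to child.

Among independent uniform coordinates, that of the root is the smallest with probability $1/h(\epsilon)$, independently of the relative order of the others. Induction gives the classical hook formula (Knuth, 1973),

$$\operatorname{vol}(U)=1\Big/\prod_{c\in T}h(c).$$

Call $x$ *orderly* if the first maximizers of the leads $\Lambda_c$ on $\{0,\dots,n\}$ form a schedule. We begin by describing the sequences that a level rule typically generates.

**Lemma 3.** Fix $u\in\mathbb R^T$ with $0<u_\epsilon<1$, and let $\ell=Ku$. With $P_\ell$-probability tending to one, the following hold.

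(a) $\Lambda_c(\sigma_c)\ge\tfrac12\ln\sigma_c-\lambda^3$ whenever $\sigma_c\le n$.

(b) If $u\in U$, then the rule is complete, $\omega_\ell\le1/\lambda$, and $x$ is orderly.

*Proof.* By (3),

$$\sigma_c\ge n^{u_c}/4\quad\text{whenever }u_c>0. \tag{5}$$

In particular, no split occurs before $t_0:=n^{u_\epsilon}/4$.

*Step 1: a representation.* Draw $\theta_\epsilon\sim\mathrm{Beta}(\tfrac12,\tfrac12)$. Whenever a node is split, draw for each child $c'$ an independent parameter $\theta_{c'}\sim\mathrm{Beta}(b+\tfrac12,a+\tfrac12)$, where $a$ and $b$ are the current counts of zeros and ones in $c'$. Generate $x_t$ as a Bernoulli variable whose parameter $\mu_t$ is that of its current leaf. Given the past symbols, the parameters of the current leaves are independent and follow their KT posteriors. So $x$ has law $P_\ell$.

By dominated convergence, it suffices to argue conditionally on $\theta_\epsilon=\theta\in(0,1)$. Implied constants may depend on $S$, $u$ and $\theta$. Choose $\gamma>0$ with $2\gamma<\theta<1-2\gamma$, and modify the process by projecting every draw onto $[\gamma,1-\gamma]$. We will see that, with probability tending to one, no draw is moved. The conclusions then transfer to the original process.

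*Step 2: four likely events.* Let $d=d(S)$ and $\kappa=\gamma^d/(2d)$. In the modified process, the following hold at all nodes with probability tending to one. The last two concern the draws before projection.

- **(E1)** $n_c(t)\ge\kappa t$ for $t_0\le t\le n$. Each successive block of $d$ symbols ends in $c$ with conditional probability at least $\gamma^d$. By Azuma's inequality, the failure probability at time $t$ is $e^{-\Omega(t)}$.
- **(E2)** For all $t\le n$, the sum of $x_i-\mu_i$ over times $i\le t$ in context $c$ is at most $\lambda\sqrt t$ in absolute value. The maximal Azuma inequality, applied on dyadic ranges of $t$, bounds the failure probability by $O(e^{-\lambda^2/4}\ln n)$.
- **(E3)** A parameter drawn at time $t$ with $n_c(t)\ge1$ satisfies $|\theta_c-f_c(t)|\le\lambda/\sqrt{n_c(t)}$. Its mean squared distance from $f_c(t)$ is at most $1/n_c(t)$, so the failure probability is at most $\lambda^{-2}$.
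- **(E4)** If $c$ is split and $f_{0c}(\sigma_c)\in[\gamma,1-\gamma]$, then $|\theta_{0c}-\theta_{1c}|\ge1/(\lambda\sqrt{\sigma_c})$. By (1), the density of $\theta_{0c}$ is then $O(\sqrt{\sigma_c})$, so the failure probability is $O(1/\lambda)$.

From now on, assume that these events hold and that $n$ is large.

*Step 3: before a split.* Let $c\in T$ and $t\le\min(\sigma_c,n)$. In the tree used for $x_t$, exactly one leaf is $c$ or an ancestor of $c$. Denote its parameter by $\vartheta_c(t)$. We claim that each child $c'$ of $c$ satisfies

$$|f_{c'}(t)-\vartheta_c(t)|=O(\lambda/\sqrt t)\quad\text{for }t_0\le t\le\min(\sigma_c,n), \tag{6}$$

$$|\theta_{c'}-\theta_c|=O(\lambda/\sqrt{\sigma_c})\quad\text{if }\sigma_c\le n. \tag{7}$$

We use induction on depth, assuming (7) for the proper ancestors of $c$. Let $i\le t$. Neither the leaf defining $\vartheta_c(i)$ nor any of its descendants is split before time $i$. So $\vartheta_c(i)$ is within $O(\lambda/\sqrt i)$ of $\vartheta_c(t)$, and also of $\theta_c$ if that is ever drawn.

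At times $i\le t$ in context $c'$ we have $\mu_i=\vartheta_c(i)$. By (E2),

$$n_{c'}(t)\,|f_{c'}(t)-\vartheta_c(t)|\le\lambda\sqrt t+\sum_{i\le t}O(\lambda/\sqrt i)=O(\lambda\sqrt t).$$

With (E1), this gives (6). Taking $t=\sigma_c$ and using (E3) gives (7) for the unprojected draw. That draw is therefore $\theta+o(1)$ and is not moved, which completes the induction.

By (6), $G_c(t)=O(\lambda^2)$ in the same range of $t$. Hence (2) and (E1) give

$$\Lambda_c(t)\ge\tfrac12\ln t-\lambda^3\quad\text{for }t_0\le t\le\min(\sigma_c,n). \tag{8}$$

This proves (a).

Now let $u\in U$. By (5), (8) and induction from the root,

$$n^{u_c}/4\le\sigma_c\le\lceil n^{u_c}e^{2\lambda^3}\rceil=n^{u_c+o(1)}.$$

So the rule is complete, and each node is split strictly later than its parent. Consequently $\Lambda_c(\sigma_c-1)<\ell_c$. By (6), the last increment of $\Lambda_c$ is $O(\lambda/\sqrt{t_0})$. Hence $\omega_\ell\le1/\lambda$.

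*Step 4: after a split.* Choose $\delta>0$ such that $u$ increases by more than $3\delta$ along every edge of $T$. Fix $c\in T$ and put $t_1=n^\delta\sigma_c\le n^{u_c+2\delta}$. No proper descendant of $c$ is split before $t_1$.

Let $c'$ be a child of $c$, and let $i$ be a time in context $c'$. By (7), $|\mu_i-\theta_{c'}|$ is $O(\lambda/\sqrt i)$ for $i\le\sigma_c$, and $O(\lambda/\sqrt{t_1})$ afterwards. For $t_1\le t\le n$, (E1) and (E2) therefore give $|f_{c'}(t)-\theta_{c'}|=O(\lambda/\sqrt{t_1})$. By (E4), it follows that $|f_{0c}(t)-f_{1c}(t)|\ge1/(2\lambda\sqrt{\sigma_c})$. Pinsker's inequality now yields

$$G_c(t)\ge2\,\frac{n_{0c}n_{1c}}{n_c}\,(f_{0c}-f_{1c})^2\ge\frac{\kappa n^\delta}{4\lambda^2}.$$

Thus $\Lambda_c(t)<0$ for all such $t$.

The maximum of $\Lambda_c$ is at least $\ell_c>0$. With (3), this places every maximizer in $[n^{u_c}/4,\;n^{u_c+2\delta}]$. The interval of a parent lies before that of its child, so $x$ is orderly. ∎

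**Proof of Theorem 3.** By Shtarkov's formula and Lemma 1, $e^{R_n(S)}=\sum_x\xi_S(x)e^{W_S(x)}$. We show that this sum is $(1+o(1))K^m\operatorname{vol}(U)$.

*Upper bound.* Let $E_\ell$ be the set of sequences on which $\ell$ is complete. By Lemma 2,

$$\Phi(\ell):=\sum_{x\in E_\ell}\xi_S(x)e^{\Sigma\ell}=\mathbb E_{P_\ell}\bigl[e^{-\omega_\ell};\,E_\ell\bigr]\le1.$$

Given $x$, let $\tau$ attain $W_S(x)$. The leads $\Lambda_c(\tau_c)$ are at most $L$ and have a nonnegative sum. The box $\prod_c[\Lambda_c(\tau_c)-K,\Lambda_c(\tau_c)]$ therefore lies in $[-mL,L]^T$. Every rule in the box is complete on $x$, and the integral of $e^{\Sigma\ell}$ over it is $(1-e^{-K})^me^{W_S(x)}$. Multiplying by $\xi_S(x)$ and summing over $x$ gives, for large $n$,

$$(1-e^{-K})^m\,e^{R_n(S)}\le K^m\int_{[-2m,2]^T}\Phi(Ku)\,du.$$

By dominated convergence, it suffices to show that $\Phi(Ku)\to0$ for almost every $u\notin U$. Almost every such $u$ falls into one of three cases.

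1. Some $u_c>1$. By (3), $E_{Ku}$ is empty for large $n$.
2. $u_\epsilon<0$. Then $\sigma_\epsilon=0$, so $\omega_{Ku}\ge K|u_\epsilon|\to\infty$.
3. $0<u_\epsilon<1$, and some node $c$ with parent $a$ has $u_c<u_a$. Take $c$ of least depth, so that $u_a>0$. On $E_{Ku}$, (5) gives $\sigma_c\ge\sigma_a\ge n^{u_a}/4$. By Lemma 3(a), outside an event of vanishing probability, $\omega_{Ku}\ge K(u_a-u_c)-\lambda^3-\ln2\to\infty$.

In each case $\Phi(Ku)\to0$.

*Lower bound.* If $x$ is orderly, then $W_S(x)=\sum_c\max_t\Lambda_c(t)$. By Lemma 2, the rules complete on $x$ are then exactly those with $\ell_c\le\max_t\Lambda_c(t)$ for all $c$. The integral of $e^{\Sigma\ell}$ over these rules is $e^{W_S(x)}$. Summing over orderly $x$, and keeping only $\ell=Ku$ with $u\in U$,

$$e^{R_n(S)}\ge K^m\int_U\mathbb E_{P_{Ku}}\bigl[e^{-\omega_{Ku}};\,x\in E_{Ku}\text{ and }x\text{ is orderly}\bigr]\,du.$$

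By Lemma 3(b), the integrand tends to one. Fatou's lemma completes the proof. ∎

## Appendix C. Proof of Theorem 4

Let $Q_c(t)$ be the product of the probabilities $q_{l(c)}(x_i)$ over the times $i\le t$ in context $c$, so that $\mathrm{CTC}(x)=Q_\epsilon(n)$. Define

$$A_c:=\ln\frac{Q_c}{\xi_c},\qquad Z_c:=\ln\frac{Q_{0c}Q_{1c}}{\xi_c}=A_{0c}+A_{1c}-\Lambda_c,\qquad\phi(v):=\ln(1+B(v)).$$

Write $v_c(t)$ for the counter after $t$ symbols. At depth $D$ we have $A_c\equiv0$, and we set $v_c\equiv0$.

**Lemma 4.** If $l(c)<D$ and $0\le t\le t'\le n$, then

$$A_c(t')-A_c(t)\ge\max\{0,\;Z_c(t')-Z_c(t)\}-\phi(v_c(t))-1, \tag{9}$$

$$A_c(t)\ge\max\{0,Z_c(t)\}-2, \tag{10}$$

$$\max\{v_c(t),v_{0c}(t),v_{1c}(t)\}\le4A_c(t)+6L+32. \tag{11}$$

*Proof.* Let $w=\beta_c/(1+\beta_c)$. Replacing $\beta_c$ by $\beta'$ is Bayes' rule, so it leaves both

$$A_c+\ln(1-w)\qquad\text{and}\qquad A_c-Z_c+\ln w \tag{12}$$

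unchanged. These two quantities start at $-\ln2$ and change only through clipping.

Suppose $\beta'>B=B(v_c)$, so that the counter grows by $\delta=1-B/\beta'\le1$. The first quantity in (12) rises by

$$\ln\frac{1+\beta'}{1+B}\ge\frac{\beta'-B}{1+\beta'}\ge\frac\delta2.$$

The second falls by $\ln\frac{1+1/B}{1+1/\beta'}\le\delta/B$. Clipping at the lower end has the same effect with the roles exchanged. Since each $\delta\le1$ and $B$ is increasing, all the falls together amount to at most

$$\int_0^\infty\frac{dv}{B(v-1)}=\frac1{\ln3}<1.$$

Both $w$ and $1-w$ always lie in $[e^{-\phi(v_c)},1]$. Comparing (12) at times $t$ and $t'$ gives (9).

Write $v_c=v^++v^-$ according to whether the upper or lower end was clipped. Comparing (12) at times $0$ and $t$ gives

$$A_c\ge v^+/2-2,\qquad A_c-Z_c\ge v^-/2-2,$$

which implies (10). In particular $A\ge-2$ at every node, so $Z_c\ge-L-4$ by (3). Adding the two inequalities yields $v_c\le4A_c+2L+16$. This also holds trivially at depth $D$.

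Finally, (10) and (3) show that each child satisfies $A_{c'}\le A_c+L+4$. Applying the bound on the counter to $c$ and to its children gives (11). ∎

**Part (a).** By (10), $\ln Q_c\ge\ln(Q_{0c}Q_{1c})-2$ at each internal node of $S$, and $\ln Q_s\ge\ln\xi_s-2$ at each leaf of depth less than $D$. There are $\Gamma_D(S)$ such nodes in total, and $Q_s=\xi_s$ at depth $D$. Summing these inequalities proves (a).

**Part (b).** Let $\tau$ attain $W_S(x)$. For $c\in T$, put

$$g_c:=\Lambda_c(\tau_c)-\Lambda_c(n),\qquad\chi_c:=3+\sum_{c'\in\{c,0c,1c\}}\phi\bigl(v_{c'}(\tau_c)\bigr).$$

By Lemma 1, the regret is $r=\sum_{c\in T}g_c-A_\epsilon(n)$. Let $T_c$ consist of $c$ and its descendants in $T$. We claim that

$$A_c(n)\ge A_c(\tau_c)+\sum_{a\in T_c}(g_a-\chi_a). \tag{13}$$

Applying (9) to $c$ on $[\tau_c,n]$ gives

$$A_c(n)-A_c(\tau_c)\ge g_c+\sum_{c'\in\{0c,1c\}}\bigl[A_{c'}(n)-A_{c'}(\tau_c)\bigr]-\phi(v_c(\tau_c))-1.$$

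Set $\tau_{c'}:=n$ if the child $c'$ is a leaf. By (9), or trivially at depth $D$,

$$A_{c'}(\tau_{c'})-A_{c'}(\tau_c)\ge-\phi(v_{c'}(\tau_c))-1.$$

Induction from the leaves bounds the remaining term $A_{c'}(n)-A_{c'}(\tau_{c'})$ and proves (13).

Taking $c=\epsilon$ in (13), and using (10) and (11), we obtain

$$r\le2+\sum_{c\in T}\chi_c\le2+3m+3\sum_{c\in T}\phi\bigl(4A_c(\tau_c)+6L+32\bigr). \tag{14}$$

It remains to bound the gains $A_c(\tau_c)$. We may assume $r>0$, since otherwise there is nothing to prove.

Fix a depth $j<d(S)$. Expand $A_\epsilon(n)$ down to depth $j$ using (10), bounding $A_s(n)\ge-2$ at any leaf that is reached. Then apply (13) to the nodes of $T$ at depth $j$. This gives

$$0>-r\ge\sum_{c\in T,\;l(c)=j}A_c(\tau_c)-\sum_{c\in T,\;l(c)<j}\Lambda_c(\tau_c)-\sum_{c\in T}\chi_c-2(2m+1).$$

Every lead is at most $L$. Every counter is at most $n$, so $\chi_c=O(L)$. The first sum is therefore at most $C_1mL$ for an absolute constant $C_1$. Summing over $j$,

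$$\frac1m\sum_{c\in T}A_c(\tau_c)\le C_1\,d(S)\,L.$$

On $v\ge0$, the function $\phi(v)$ is bounded by the increasing concave function $\ln(v+4)+2\ln\ln(v+4)+1$. The arguments of $\phi$ in (14) are nonnegative and have mean $O(z)$, where $z\ge3$. Jensen's inequality now gives $r\le m\,(3\ln z+6\ln\ln z+C)$. ∎
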